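# Radial Separation to Simplify the Performance Guarantee of Homeomorphic Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Homeomorphic projection repairs an infeasible neural network (NN) prediction by bisection in the latent space of an invertible NN (INN). Liang, Chen, and Low (2024) showed that the repaired point is feasible, is cheap to compute, and has an optimality loss controlled by the distortion of the INN. Their proof uses about thirty numbered lines and three technical lemmas. In this paper, we give a short, self-contained proof of the full theorem with the same constants. It has two steps: (i) the latent norm separates feasible from infeasible points up to a small overlap, and (ii) comparing the optimum with the *infeasible* end of the bisection interval splits the latent displacement exactly into three terms, one for each error in the theorem. The argument holds in every norm. In the Euclidean norm, expanding one square gives a strictly smaller bound, which is asymptotically tight at unit distortion.

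**Keywords:** constrained optimization, feasibility, homeomorphic projection, bisection, distortion

## 1. Introduction

NNs can predict solutions of parametric optimization problems quickly, but even an accurate prediction may violate the constraints. Homeomorphic projection (HP), introduced by Liang et al. (2023, 2024), corrects such predictions without a solver. An INN is trained to carry the unit ball approximately onto the constraint set. The preimage of an infeasible prediction is then scaled toward the origin by bisection.

The main guarantee for HP is Theorem 10 of Liang et al. (2024), which covers feasibility, optimality loss, and run-time. We revisit its proof, with three contributions.

▷ In Sec. 4, we isolate the one geometric fact needed: in latent space, a feasible point cannot lie much farther from the origin than an infeasible one.

▷ In Sec. 5.1, we obtain the full theorem from this fact and one telescoping identity. The entire proof is in Appendices A and B, and it invokes no result from the HP literature.

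▷ In Sec. 5.2, we sharpen the Euclidean bound and give a matching example. The proof of the theorem does not depend on this part.

Table 1: Ingredients in the two proofs of the optimality bound.

| Ingredient | Liang et al. (2024, App. E) | This paper |
|---|---|---|
| Main estimate | their (52)–(82) | identity (4), bounded termwise |
| Supporting statements | their Lemmas 15, 16, 17 | Proposition 4 |
| Exact line-search solution $\alpha^*$ | used | not used |
| Auxiliary point between prediction and optimum, and its rescaling | used | not used |
| Hausdorff distance in latent space | used | not used |
| Law of cosines | used | not used |
| Several boundary crossings on the search path | separate remark | no special treatment |
| Norm | Euclidean | arbitrary |

## 2. Related Work

**Homeomorphic projection.** The algorithm and the theorem are due to Liang et al. (2024), extending Liang et al. (2023). The journal proof decomposes the loss into prediction, projection, and bisection errors around an exact line-search solution. It bounds the projection error by a Euclidean comparison between two rays. We keep two of its ingredients: the triangle inequality through the prediction, and the observation that the preimage of the constraint boundary lies near the unit sphere (their (53), (54), and (70)). We reprove the latter directly.

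**Bisection and radial scaling.** Gauge-type layers enforce convex constraints by scaling along rays (Tabas and Zhang, 2022; Tordesillas et al., 2023; Schneider and Kuhn, 2026). Liang and Chen (2025) bisect toward a learned interior point and control the loss through its eccentricity. Zhu et al. (2026) construct certified interior points for this scheme in power dispatch. These guarantees concern straight rays in the original space.

**Learned reparameterization.** Chzhen and Donti (2026) use an autoencoder as an approximate projector. Liu et al. (2026) analyze a first-order method in the latent ball of an INN. As we recall it, their error model places the latent feasible set between two concentric balls. Proposition 4 has that form, and we claim no novelty for such an inclusion.

In summary, the journal proof is the simplest earlier proof of the full theorem that we know. Our detailed comparison is with that proof; we have not examined the appendices of the conference version or of the follow-up papers. The new step is to compare the latent norm of the optimum with that of the infeasible bisection endpoint.

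## 3. Settings and Issue to Address

The problem of interest is

$$\min_{x\in\mathbb R^n} f(x,\theta)\quad\text{s.t.}\quad x\in\mathcal K_\theta, \tag{1}$$

with input $\theta\in\Theta$ and optimal solution $x^*_\theta$. Fix any norm $\|\cdot\|$ on $\mathbb R^n$. We write $\mathcal B(0,r)$ for its closed ball of radius $r$, $\mathcal B$ for the unit ball, and $\mathrm d_{\mathrm H}$ for the Hausdorff distance.

**Assumption 1** *Each $\mathcal K_\theta$ is compact.*

Liang et al. (2024) assume that $\mathcal K_\theta$ is homeomorphic to $\mathcal B$, which implies Assumption 1.

**Definition 2 (Distortion)** *For a homeomorphism $\psi$ of $\mathbb R^n$ and a set $\mathcal Y$, let $\kappa_1$ and $\kappa_2$ be the infimum and supremum of $\|\psi(x)-\psi(y)\|/\|x-y\|$ over distinct $x,y\in\mathcal Y$. The distortion is $\mathrm D(\psi,\mathcal Y)=\kappa_2/\kappa_1\in[1,\infty]$.*

**Definition 3 (Valid INN)** *An $m$-layer INN $\Phi_\theta$ is a composition of $m$ homeomorphisms of $\mathbb R^n$, each of which can be evaluated and inverted in $\mathcal O(n^2)$ operations. It is valid if $\Phi_\theta(0)\in\mathcal K_\theta$.*

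This is the cost model of Liang et al. (2024, App. E.3) for their linear and coupling layers. We use nothing else about the architecture.

**Algorithm 1** Homeomorphic bisection (Liang et al., 2024).

**Input:** a point $\tilde x_\theta\notin\mathcal K_\theta$, a valid INN $\Phi_\theta$, and $k\ge1$.

1. Set $\tilde z=\Phi_\theta^{-1}(\tilde x_\theta)$, $\alpha_l=0$, and $\alpha_u=1$.
2. Repeat $k$ times: let $\alpha=(\alpha_l+\alpha_u)/2$. If $\Phi_\theta(\alpha\tilde z)\in\mathcal K_\theta$, set $\alpha_l\leftarrow\alpha$. Otherwise set $\alpha_u\leftarrow\alpha$.

**Return** $\hat x^k_\theta=\Phi_\theta(\alpha_l\tilde z)$.

The loop printed in the source performs $k+1$ halvings. Our bounds use only $\alpha_u-\alpha_l\le2^{-k}$, so they cover both conventions.

### 3.1 Issue: Locating the Output of the Bisection

The curve $\alpha\mapsto\Phi_\theta(\alpha\tilde z)$ may leave and re-enter $\mathcal K_\theta$. Bisection therefore need not approach the largest feasible scaling $\alpha^*$, as Liang et al. (2024, App. E.2.4) remark. Moreover, the output and the optimum generally lie on different latent rays. We avoid both complications by comparing only latent norms.

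## 4. Our Radial Separation Argument

We drop the subscript $\theta$ whenever the input is fixed. Suppose that $\Phi$ is valid, that $\mathrm d_{\mathrm H}(\Phi(\partial\mathcal B),\partial\mathcal K)\le\epsilon_{\rm inn}$, and that $\Phi^{-1}$ has finite distortion on a set $\mathcal Y\supseteq\mathcal K+\mathcal B(0,\epsilon_{\rm inn})$. Definition 2 then reads

$$\kappa_1\|x-y\|\le\|\Phi^{-1}(x)-\Phi^{-1}(y)\|\le\kappa_2\|x-y\|,\qquad x,y\in\mathcal Y, \tag{2}$$

with $0<\kappa_1\le\kappa_2<\infty$.

**Proposition 4 (Radial separation)** *Under these conditions and Assumption 1, every $z\in\mathbb R^n$ satisfies*

$$\Phi(z)\in\mathcal K\ \Rightarrow\ \|z\|\le1+\kappa_2\epsilon_{\rm inn},\qquad\quad \Phi(z)\notin\mathcal K\ \Rightarrow\ \|z\|\ge1-\kappa_2\epsilon_{\rm inn}.$$

Appendix A gives the proof. Note that $\Phi(z)$ is not required to lie in $\mathcal Y$. The proposition thus applies to any point rejected by Alg. 1, however far the search curve strays from $\mathcal K$.

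## 5. Performance Analysis

### 5.1 Feasibility, Optimality, and Run-time Complexity

**Theorem 5 (Liang et al., 2024, Theorem 10; here for any norm and compact set)** *Let Assumption 1 hold. Let $F$ be a predictor and $\Phi_\theta$ a valid $m$-layer INN, with finite errors*

$$\epsilon_{\rm pre}=\sup_{\theta\in\Theta}\|F(\theta)-x_\theta^*\|,\qquad \epsilon_{\rm inn}=\sup_{\theta\in\Theta}\mathrm d_{\mathrm H}(\Phi_\theta(\partial\mathcal B),\partial\mathcal K_\theta).$$

*Put $\mathcal Y_\theta=\mathcal K_\theta+\mathcal B(0,\max\{\epsilon_{\rm pre},\epsilon_{\rm inn}\})$ and $\epsilon^k_{\rm bis}=2^{-k}(\operatorname{diam}(\mathcal K_\theta)+\epsilon_{\rm pre})$. If $\tilde x_\theta=F(\theta)\notin\mathcal K_\theta$, then the output of Alg. 1*

- *is feasible: $\hat x^k_\theta\in\mathcal K_\theta$;*
- *satisfies*
$$\|\hat x^k_\theta-x^*_\theta\|\le\epsilon_{\rm pre}+\mathrm D(\Phi_\theta^{-1},\mathcal Y_\theta)\,(2\epsilon_{\rm inn}+\epsilon_{\rm pre}+\epsilon^k_{\rm bis}); \tag{3}$$
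- *is computed in $\mathcal O(k(mn^2+G))$ operations, where $G$ is the cost of one feasibility check.*

Appendix B gives the proof. We add two **remarks**. First, the proof looks only at the final bisection interval, so the number of boundary crossings is irrelevant. Second, the statement includes the $\infty$-norm ball that Liang et al. (2024, Sec. 7.1) prefer in high dimension, with errors and distortion measured in that norm.

### 5.2 A Sharper Euclidean Bound

**Corollary 6** *In the setting of Theorem 5 with the Euclidean norm,*

$$\|\hat x^k_\theta-x^*_\theta\|\le \mathrm D(\Phi_\theta^{-1},\mathcal Y_\theta)\sqrt{\epsilon_{\rm pre}^2+(2\epsilon_{\rm inn}+\epsilon^k_{\rm bis})^2}.$$

*There are ball-homeomorphic instances with unit distortion for which the ratio of the two sides is arbitrarily close to one.*

Appendix C gives the proof. Compared with (3), the leading $\epsilon_{\rm pre}$ disappears and the remaining sum becomes a root of a sum of squares.

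## 6. Conclusions and Future Directions

The HP guarantee follows from radial separation and one telescoping identity. The argument holds for every compact set and every norm, and it leads to a smaller bound in Euclidean space. Our tightness example has unit distortion. We leave open the best possible bound at a prescribed distortion greater than one.

## Appendix A. Proof for Proposition 4

**Proof** Suppose that $\Phi(w)\in\partial\mathcal K$. By the Hausdorff bound and compactness of $\partial\mathcal B$, some unit vector $v$ has $\|\Phi(w)-\Phi(v)\|\le\epsilon_{\rm inn}$. Both images lie in $\mathcal Y$, so (2) gives

$$\big|\|w\|-1\big|\le\|w-v\|\le\kappa_2\epsilon_{\rm inn}.$$

Now let $z\neq0$; the case $z=0$ is immediate from validity. The curve $t\mapsto\Phi(tz)$ is in $\mathcal K$ at $t=0$, and it is outside $\mathcal K$ for large $t$ because $\Phi^{-1}(\mathcal K)$ is compact. By connectedness, it meets $\partial\mathcal K$ at some $t\ge1$ if $\Phi(z)\in\mathcal K$, and at some $t\in[0,1]$ if $\Phi(z)\notin\mathcal K$. Taking $w=tz$ proves both implications. ∎

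## Appendix B. Proof for Theorem 5

### B.1 Feasibility

Initially $\Phi(\alpha_l\tilde z)=\Phi(0)\in\mathcal K$ and $\Phi(\alpha_u\tilde z)=\tilde x\notin\mathcal K$. Each step keeps the lower end feasible, keeps the upper end infeasible, and halves the interval. At termination,

$$\hat x^k=\Phi(\alpha_l\tilde z)\in\mathcal K,\qquad \Phi(\alpha_u\tilde z)\notin\mathcal K,\qquad 0\le\alpha_u-\alpha_l\le2^{-k}.$$

### B.2 Optimality

If the distortion is infinite, (3) is trivial, so assume (2). Write $z^*=\Phi^{-1}(x^*)$ and $\hat z=\alpha_l\tilde z$. Since $\|\tilde z-\hat z\|=(1-\alpha_l)\|\tilde z\|$, we have the identity

$$\|\tilde z-\hat z\|=\underbrace{\|\tilde z\|-\|z^*\|}_{(a)}\;+\;\underbrace{\|z^*\|-\|\alpha_u\tilde z\|}_{(b)}\;+\;\underbrace{(\alpha_u-\alpha_l)\|\tilde z\|}_{(c)}. \tag{4}$$

The points $x^*$, $\hat x^k$, and $\Phi(0)$ lie in $\mathcal K$, and $\|\tilde x-x^*\|\le\epsilon_{\rm pre}$. All four points thus lie in $\mathcal Y$, and we can bound each term:

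- $(a)\le\|\tilde z-z^*\|\le\kappa_2\epsilon_{\rm pre}$, by (2).
- $(b)\le2\kappa_2\epsilon_{\rm inn}$, by Proposition 4, since $\Phi(z^*)\in\mathcal K$ and $\Phi(\alpha_u\tilde z)\notin\mathcal K$.
- $(c)\le2^{-k}\kappa_2\|\tilde x-\Phi(0)\|\le\kappa_2\epsilon^k_{\rm bis}$, by (2) and the triangle inequality through $x^*$.

The lower bound in (2) now yields (3):

$$\|\hat x^k-x^*\|\le\|\tilde x-x^*\|+\frac{\|\tilde z-\hat z\|}{\kappa_1}\le\epsilon_{\rm pre}+\frac{\kappa_2}{\kappa_1}\,(\epsilon_{\rm pre}+2\epsilon_{\rm inn}+\epsilon^k_{\rm bis}).$$

### B.3 Run-time Complexity

The algorithm makes one inverse pass and $\mathcal O(k)$ forward passes, each costing $\mathcal O(mn^2)$, and $\mathcal O(k)$ feasibility checks. The total is $\mathcal O(k(mn^2+G))$. This completes the proof of Theorem 5. ∎

## Appendix C. Proof for Corollary 6

### C.1 Upper Bound

We adapt the standard calculation showing that Euclidean projection onto a ball does not increase the distance to any point of that ball. Again we may assume finite distortion.

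Keep the notation of Appendix B and put $s=\kappa_2(2\epsilon_{\rm inn}+\epsilon^k_{\rm bis})$, so that $\|z^*\|-\|\hat z\|=(b)+(c)\le s$. Since $\tilde x\notin\mathcal K$, we have $\tilde z\ne0$. Write $\tilde z=\hat z+hu$ with $u=\tilde z/\|\tilde z\|$ and $h\ge0$. By Cauchy–Schwarz, $\langle u,\hat z-z^*\rangle\ge\|\hat z\|-\|z^*\|\ge-s$. Hence

$$\|\tilde z-z^*\|^2\ge\|\hat z-z^*\|^2-2hs+h^2\ge\|\hat z-z^*\|^2-s^2.$$

Applying (2) on both sides gives $\kappa_1^2\|\hat x^k-x^*\|^2\le\kappa_2^2\epsilon_{\rm pre}^2+s^2$, which is the claimed bound.

### C.2 Tightness

Take a single input, $n=2$, and $\Phi$ equal to the identity, which has unit distortion. For $0<\epsilon<1$ and an integer $N\ge1$, let

$$\mathcal K=\{(r\cos\varphi,r\sin\varphi):\ 0\le r\le1-\epsilon\cos N\varphi\}.$$

This set contains the origin and is homeomorphic to $\mathcal B$ by radial rescaling. Pairing boundary points of equal angle gives $\epsilon_{\rm inn}\le\epsilon$, and the boundary point $(1-\epsilon,0)$ gives equality. Choose

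$$x^*=(1+\epsilon)\left(\cos\tfrac\pi N,\ \sin\tfrac\pi N\right)\in\mathcal K,\qquad f(x)=\|x-x^*\|^2,\qquad \tilde x=(1+\epsilon,0)\notin\mathcal K.$$

Then $\epsilon_{\rm pre}^2=2(1+\epsilon)^2(1-\cos\frac\pi N)$. As $k\to\infty$, we have $\hat x^k\to(1-\epsilon,0)$ and $\epsilon_{\rm bis}^k\to0$, while

$$\|\hat x^k-x^*\|^2\ \longrightarrow\ 4\epsilon^2+2(1-\epsilon^2)\left(1-\cos\tfrac\pi N\right)=4\epsilon_{\rm inn}^2+\frac{1-\epsilon}{1+\epsilon}\,\epsilon_{\rm pre}^2.$$

The limiting ratio of the loss to the bound is therefore at least $\sqrt{(1-\epsilon)/(1+\epsilon)}$. This tends to one as $\epsilon\to0$, uniformly in $N$. ∎

## References

M. Chzhen and P. L. Donti. Improving feasibility via fast autoencoder-based projections. arXiv:2604.03489, 2026.

E. Liang and M. Chen. Efficient bisection projection to ensure neural-network solution feasibility for optimization over general set. In *International Conference on Machine Learning*, PMLR 267:37071–37099, 2025.

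E. Liang, M. Chen, and S. H. Low. Low complexity homeomorphic projection to ensure neural-network solution feasibility for optimization over (non-)convex set. In *International Conference on Machine Learning*, PMLR 202:20623–20649, 2023.

E. Liang, M. Chen, and S. H. Low. Homeomorphic projection to ensure neural-network solution feasibility for constrained optimization. *Journal of Machine Learning Research*, 25(329):1–55, 2024.

C. Liu, E. Liang, and M. Chen. Hom-PGD+: Fast reparameterized optimization over non-convex ball-homeomorphic set. In *International Conference on Machine Learning*, 2026.

P. J. Schneider and D. Kuhn. Soft-radial projection for constrained end-to-end learning. arXiv:2602.03461, 2026.

D. Tabas and B. Zhang. Computationally efficient safe reinforcement learning for power systems. In *American Control Conference*, pages 3303–3310, 2022.

J. Tordesillas, J. P. How, and M. Hutter. RAYEN: Imposition of hard convex constraints on neural networks. arXiv:2307.08336, 2023.

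J. Zhu, Y. Xu, and H. Sun. Real-time neural distributed energy resources dispatch with feasibility guarantees. arXiv:2605.00317, 2026.
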